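# Every Mix, Every Window, One Router: Multi-Group Convex Bandits in Polynomial Time for Task-Aware Expert Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A router for online Mixture of Experts (MoE) inference merges the experts once per time slot and then sees a noisy measure of quality. A merge that is good on average can be poor for a particular task mix, tenant or time window. We give a router, `Gambr`, that competes with the best merge for each of these at once. It solves adversarial bandit convex optimization on a $d$-dimensional polytope with $M$ arbitrarily overlapping groups of slots. With high probability, its regret is $\tilde O(d(d+\log M)\sqrt T)$ on every group and every time interval. Its running time is polynomial in $d$ and nearly linear in $M$.

We then treat $K$ experts and $V$ tasks with convex losses, adversarial task distributions and no task tags. Against the best merge for every single slot, the router has regret $\tilde O((K^2+V^4)T^{(V+1)/(V+3)})$, in polynomial time for each fixed $V$. For $K\ge V$ this exponent is optimal, even with task tags.

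## I. Introduction

Expert merging serves requests with one weighted average of the experts of a pre-trained MoE. Han et al. [1] proposed learning the weights online. A monitor estimates each slot's task distribution, and their router, `Tanbr`, searches the weight simplex with a partition tree and a neural bandit. They aim for regret of order $\sqrt T$ against the best merge for each slot. Their Theorem 1, however, contains an additive term $T$, so it does not establish a sublinear rate.

For convex losses, competing with one fixed merge is now well understood (Table I). Task awareness raises three further difficulties. *First*, the sets of slots that should share a merge are unknown, so the router must consider many overlapping candidates. *Second*, one observation has to train all of them, although they explore at different places and scales. *Third*, discretizing the weights takes time exponential in the number of experts.

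**Table I.** Regret guarantees, without logarithms. Rows 2, 3 and 5 also omit polynomial dimension factors.

| Method | Benchmark | Regret | Polynomial time |
|---|---|---|---|
| 1. Newton methods [6], [7] | One fixed action | $d^{3/2}\sqrt T$ | Yes |
| 2. TEWA-SE / cExO [8] | Best action on each of $S$ intervals | $S^{1/4}T^{3/4}$ / $\sqrt{ST}$ | Yes / No |
| 3. Context grid [13] | Best merge per slot | $T^{V/(V+1)}$ | Yes |
| 4. Theorem 1 | Best action per group and interval | $d(d+\log M)\sqrt T$ | Yes |
| 5. Theorem 2 | Best merge per slot | $T^{(V+1)/(V+3)}$ | For fixed $V$ |

*Can one efficient router, given one number per slot, match the best merge on every part of the traffic simultaneously?*

We show that it can.

- **Multi-group guarantee.** To our knowledge, Theorem 1 gives the first polynomial-time convex bandit algorithm with $\sqrt T$ regret on arbitrary overlapping groups and logarithmic dependence on their number.
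- **Efficient task-aware routing.** Theorem 2 turns this into a guarantee against the best merge for each slot. It allows monitor errors and unannounced changes in the task losses.
- **Optimality.** Theorem 3 matches the exponents of Theorem 2. In particular, $\sqrt T$ regret is impossible with two or more tasks.

## II. Related Work

***Expert Merging.*** The online model comes from [1]. We replace its neural assumptions by convexity in the merging weights. This holds for a convex prediction loss when the network is linearized around a base model, the regime studied in [2].

***Convex Bandits.*** Bubeck, Eldan and Lee [3] gave the first polynomial-time $\mathrm{poly}(d)\sqrt T$ algorithm. Gaussian Newton methods [4], [5] led to the rate $d^{3/2}\sqrt T$ [6], [7]. From this line we take optimistic surrogates, Gaussian updates, and the principle that negative regret pays for a restart. Liu et al. [8] obtain optimal switching rates, but their optimal algorithm for general convex losses is not polynomial-time.

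***Overlapping Groups.*** Group-wise regret is classical for finitely many experts [9], [10], and we use the normalization of [9]. Generic aggregation of bandit algorithms costs a polynomial in their number [11]. Luo et al. [12] reduce this to a logarithm for certain linear bandits. We also borrow outlier removal [15], dyadic restarts [16], the variance bonus of Exp3.P [17], and determinant ascent for optimal designs [24].

***Continuous Contexts.*** Akhavan et al. [13] treat losses that are Lipschitz in the context, which gives row 3 of Table I. Chen and Gallego [14] obtain our exponent for a scalar action under local quadratic behavior. We assume neither smoothness nor curvature. Our covering lemma is a fractional version of Dudley's approximation theorem [18]. It is related to the ellipsoid covers of [19] and uses the log-Laplace change of variables of [23].

## III. System Model

### A. Preliminaries

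Norms are Euclidean unless marked, $\Delta_n$ is the probability simplex in $\mathbb R^n$, and $C$ denotes absolute constants. The horizon $T\ge4$ is known. The decision space is a polytope
$$\mathcal X=\{x\in\mathbb R^d:\langle n_l,x\rangle\le1,\ l=1,\dots,N\}$$
inside the unit ball, with $N\le T$ and $0<\|n_l\|\le T$. For $K\le T$, an affine image of $\Delta_K$ has this form with $d=K-1$.

There are $M$ *groups*, each a subset of the slots. In slot $t$:

1. An adversary who sees the past chooses a convex loss $\ell_t:\mathcal X\to[0,1]$ and announces which groups contain $t$.
2. The router chooses $x_t\in\mathcal X$.
3. It observes $Y_t\in[0,1]$ with conditional mean $\ell_t(x_t)$.

We write $\mathbb E_t$ for expectation given everything through step 1.

### B. Task-Aware Online Inference

Task $v$ has an unknown convex loss $f_v:\Delta_K\to[0,1]$. The adversary chooses a task distribution $\psi_t\in\Delta_V$, and $\ell_t=\psi_t^\top f$. Before acting, the router receives a monitor estimate $\hat\psi_t\in\Delta_V$. It receives no tags or per-task losses.

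The vector $f$ may change at unknown times, provided it is constant on each of at most $S\le T$ intervals that partition the horizon. As in the experiments of [1], all experts may be merged.

### C. Problem Formulation

For a set $A$ of slots, and for the per-slot benchmark, define
$$\mathrm{Reg}(A)=\sup_{x\in\mathcal X}\sum_{t\in A}\big(\ell_t(x_t)-\ell_t(x)\big),\qquad \mathrm{Reg}^*=\sum_{t=1}^T\Big(\ell_t(x_t)-\inf_x\ell_t(x)\Big).$$
We first control $\mathrm{Reg}(g\cap\mathcal I)$ for all groups $g$ and intervals $\mathcal I$, and then deduce a bound on $\mathrm{Reg}^*$.

## IV. Algorithm Design

### A. Main Idea

The Gaussian-mixture bandit router `Gambr` has three parts.

i) **Components.** Each group holds $O(\log T)$ weighted Gaussians, restarted at different rates.

ii) **Blocks.** The Gaussians of the current groups are divided into $O(\log T)$ blocks without outliers. The router explores one block.

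iii) **Shared update.** One observation yields a quadratic loss estimate for the whole block. Its average over a block depends only on the block's mean and covariance, so the block may be multimodal. Because the estimate is quadratic, every component stays Gaussian.

### B. Components and Block Partitioning

Given a target group size $n_0\ge1$ and a confidence level $\delta\in(0,1)$, set
$$L=\lceil\log_2T\rceil+1,\quad H=5dL+\ln(M/\delta),\quad R^2=12LH,\quad \beta=30dL,\quad \rho^2=2\beta R^2,$$
$$\sigma=\frac1{40L\rho},\quad U=\frac\beta{\sigma^2},\quad \eta=\sqrt{\frac H{Un_0}},\quad \gamma=12\eta U,\quad \epsilon=T^{-4}.$$
We assume $H\le T$ and $(L+1)\gamma\le1/2$. Otherwise the bound of Theorem 1 exceeds the number of slots involved and holds for any router. Note that $d+2\le\beta\le1/\sigma$ and $\eta\le10^{-3}$.

Put $a_l(x)=1-1/T-\langle n_l,x\rangle$ and $\mathcal X'=\{x:a_l(x)\ge0\ \forall l\}$.

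***Components.*** A component is $W$ times the density of $\mathcal N(\mu,\Sigma)$, and $W$ is its *mass*. There is one for each group and each level $h\in\{0,\dots,L-1\}$. It is *awake* in the slots of its group. To *refresh* it is to set $(W,\mu,\Sigma)=(1/(MLT),0,I)$.

***Constraint Satisfaction.*** To *repair* a component, apply these rules until neither applies.

- (R1) If $\ln W-\frac{\epsilon^2}4\operatorname{tr}\Sigma^{-1}<-2H$, refresh it.
- (R2) Otherwise, if some $\tilde a=a_l/\|\Sigma^{1/2}n_l\|$ has $\tilde a(\mu)<1/(8R)$, multiply the component by $\exp\big(-(\tilde a^2-4R\tilde a)/(32R^2)\big)$.

***Blocks.*** Write $\mathbb E_i$ for expectation under the Gaussian of component $i$. A block $j$ is a set of components with probability weights $\pi_i$. Let $\bar\mu_j,\bar\Sigma_j$ be the mean and covariance of this mixture, and let $v_j(x)=\bar\Sigma_j^{-1/2}(x-\bar\mu_j)$. We require
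$$1+\mathbb E_i\|v_j\|^2\le\beta\quad\text{for every member } i.\tag{1}$$
A block is *regular* if $\pi$ is proportional to the masses.

### C. Design of `Gambr`

For $v,\xi\in\mathbb R^d$ and $\zeta=\langle v,\xi\rangle$, define a kernel and a bonus:
$$k(v,\xi)=1+d-\|\xi\|^2+\zeta^2-\|v\|^2+\zeta\Big(\frac1\sigma+\sigma(d+2-\|\xi\|^2)\Big),\qquad b(v)=\frac{10(1+\|v\|^2)}{\sigma^2}.$$

**Algorithm 1.** In each slot $t$:

1. Refresh every component whose level satisfies $2^h\mid t-1$. Repair all components.
2. If none is awake, play $0$ and end the slot. Otherwise divide the awake components into $J\le L+1$ blocks by Lemma 1. Let $\bar W_j$ be block $j$'s share of the awake mass.
3. Draw a block $I$ with probabilities $P_j=(1-J\gamma)\bar W_j+\gamma$, and draw $\xi\sim\mathcal N(0,I_d)$.
4. Call the draw *valid* if $\|\xi\|^2\le\beta$ and $\bar\mu_I+\sigma\bar\Sigma_I^{1/2}\xi\in\mathcal X'$. Play this point if the draw is valid, and $0$ otherwise. Observe $Y_t$.
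5. For each $j$, multiply the members of block $j$ by $e^{Q_j}$, where
$$Q_j(x)=\frac{\eta^2}{P_j}b(v_j(x))-\frac{\eta}{P_j}\mathbf 1\{I=j,\text{ valid}\}\,Y_t\,k(v_j(x),\xi).$$
6. Divide all awake components by the factor $Z_t$ that restores their total mass to its value before step 5.

### D. Theoretical Analysis

Proofs are in the Appendix.

**Lemma 1 (few blocks).** The repaired awake components can be divided into at most $L$ regular blocks and at most one residual block of mass share at most $1/T$. All blocks satisfy (1). This takes $M\,\mathrm{poly}(d,L)$ operations.

**Theorem 1 (multi-group regret).** With probability at least $1-\delta$, simultaneously for all groups $g$ and intervals $\mathcal I$,
$$\mathrm{Reg}(g\cap\mathcal I)\le \mathsf D\Big(\sqrt{n_0}+\frac{|g\cap\mathcal I|}{\sqrt{n_0}}\Big),\qquad \mathsf D=Cd\big(d+\ln(M/\delta)\big)\ln^5T.$$
Each slot takes $M\,\mathrm{poly}(d,N,H)$ real arithmetic operations.

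Taking $n_0=T$ gives the bound in the abstract.

For task-aware routing with $V\ge2$, put $\tau=(S/T)^{2/(V+3)}$. For each integer $V\times V$ matrix $A$ with entries of magnitude at most $V/(3\tau)$, form the region and group
$$E_A=\{\psi\in\Delta_V:\|A\psi\|\le V^2+V/2\},\qquad g_A=\{t:\hat\psi_t\in E_A\}.$$
This family does not depend on $f$.

**Lemma 2 (fractional cover).** Suppose $\lambda:=256V^3\tau\le1$. For every convex $f$ there is a measure $\nu$ on a set of indices $c$, each carrying a region $E_{A(c)}$ and a merge $x_c$, such that:

- (a) the total mass of $\nu$ is at most $\tau^{-(V-1)/2}$;
- (b) $1/e\le\nu\{c:\psi\in E_{A(c)}\}\le e^2$ for every $\psi\in\Delta_V$;
- (c) $\psi^\top f(x_c)\le\inf_x\psi^\top f(x)+2V\lambda$ whenever $\psi\in E_{A(c)}$.

**Theorem 2 (task-aware regret).** Run `Gambr` with these groups, $n_0=\tau^{-2}$ and $\delta=1/T$. (If $\lambda>1$ or $K>T$, play any fixed merge.) With probability at least $1-1/T$,
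$$\mathrm{Reg}^*\le C(K^2+V^4)(\ln T)^6\,S^{\frac2{V+3}}\,T^{\frac{V+1}{V+3}}+21\sum_{t=1}^T\|\hat\psi_t-\psi_t\|_1 .$$
Each slot takes $T^{3V}\mathrm{poly}(K,V,\ln T)$ operations.

**Remark.** The cover is never computed. Theorem 1 holds for all groups at once, so only the proof needs to know which ones suit $f$.

## V. Performance Evaluation

Our evaluation is analytical, and we report no experiments.

**Theorem 3 (lower bound).** Let $K\ge V\ge2$. Suppose the router sees $\psi_t$ exactly and, after acting, an independent Bernoulli sample of $f_v(x_t)$ for every task. For every such router there is an instance with twice continuously differentiable convex losses on which
$$\mathbb E\,\mathrm{Reg}^*\ge\frac1{CV^2}\,S^{\frac2{V+3}}\,T^{\frac{V+1}{V+3}}.$$

***Rates.*** With $S=1$ and an exact monitor, the optimal exponent is $3/5$ for two tasks, compared with $2/3$ for a context grid. For the eight tasks of [1] it is $9/11$, compared with $8/9$. Tags change the minimax regret by at most a factor $\mathrm{poly}(K,V,\log T)$.

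***Limitations.*** Our dimension factor is $d^2$, whereas $d^{3/2}$ is known for a single fixed comparator. Theorem 2 uses the bound $S$ for tuning. Its running time is polynomial only for fixed $V$ and is not practical at the scale of [1].

## VI. Conclusion

Convexity lets one noisy observation train many overlapping bandit learners, at a regret cost logarithmic in their number. This yields a tag-free router with the optimal regret exponent, in polynomial time for a fixed number of tasks. It remains open whether the time can also be polynomial in $V$, and whether $d^2$ can be lowered to $d^{3/2}$ efficiently.

## Appendix

### A. Properties of Repair

Every point of $\mathcal X'$ is the center of a ball of radius $T^{-2}$ inside $\mathcal X$. So the subgradients of $\ell_t$ on $\mathcal X'$ have norm at most $T^2$. The supremum of the corresponding tangent planes is a convex $T^2$-Lipschitz function $\bar\ell_t$ on $\mathbb R^d$ that equals $\ell_t$ on $\mathcal X'$.

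Fix $x^\circ\in(1-2/T)\mathcal X$ and let $u=\mathcal N(x^\circ,\epsilon^2I)$. Since $a_l(x^\circ)\ge1/T\ge\epsilon\|n_l\|$,
$$\mathbb E_ua_l>0,\qquad \mathbb E_ua_l^2\le2(\mathbb E_ua_l)^2,\qquad \mathbb E_u\bar\ell_t\le\ell_t(x^\circ)+1/T.\tag{2}$$
For a component $p$, define its *score* $\Phi=\mathbb E_u\ln p$ and put $q=\mathbb E_u\|\Sigma^{-1/2}(x-\mu)\|^2$.

**Lemma 3.**

- (a) Each repair takes $O(LH^2)$ steps. Except between steps 5 and 6, the total mass is at most $1$ and $\Phi\le H$.
- (b) A refreshed component has $\Phi\ge-H$. If $\Phi\ge-2LH$, then $q\le R^2$ and no repair step lowers $\Phi$.
- (c) After repair, $\|\mu\|\le1$, $\frac{\epsilon^2}{8H}I\preceq\Sigma\preceq64R^2I$, and $(\mathbb E_ia_l^2)^{1/2}\le9R\,\mathbb E_ia_l$ for all $l$.

*Proof.* We argue by induction over the steps, assuming the mass bound so far. We have $q\ge\epsilon^2\operatorname{tr}\Sigma^{-1}$, so $\ln\det(\epsilon^2\Sigma^{-1}/2)\le q/2$. The Gaussian density formula then gives
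$$\Phi\le\ln W+d\ln(1/\epsilon)-q/4\le\ln W+H-q/4.\tag{3}$$
Thus $\Phi\le H$, and $\Phi\ge-2LH$ implies $q\le R^2$. A refreshed component has $\Phi\ge-\ln(MLT)-d-1\ge-H$. By (3), rule (R1) applies only when $\Phi<-H$, so it raises the score.

Consider (R2) with $q\le R^2$, and put $m=\tilde a(\mu)<1/(8R)$. Then $0<\mathbb E_u\tilde a\le m+\sqrt q\le2R$. By (2), $\mathbb E_u\tilde a^2\le4R\,\mathbb E_u\tilde a$, so the score does not fall.

In any application of (R2), $\tilde a\sim\mathcal N(m,1)$ under the component. With $\kappa=1/(32R^2)$, the change in $\ln W$ is
$$4R^2\kappa-\frac{\kappa(2R-m)^2}{1+2\kappa}-\frac12\ln(1+2\kappa)\le\frac{\kappa(8R^2\kappa-1/2)}{1+2\kappa}\le-\frac1{256R^2}.$$
Here we used $(2R-m)^2\ge4R^2-1/2$ and $\frac12\ln(1+2\kappa)\ge\kappa/(1+2\kappa)$. So at most $O(HR^2)$ consecutive applications of (R2) are possible.

After a refresh, the score stays at least $-H$ throughout repair, so (R1) cannot apply again in that slot. There are therefore at most $MLT$ refreshes in total, each adding mass at most $1/(MLT)$. This proves (a) and (b).

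For (c), the failure of (R1) gives the lower bound on $\Sigma$. The failure of (R2) gives $\|\Sigma^{1/2}n_l\|\le8R\,a_l(\mu)$, which implies the moment bound. It also says that $\mu+\Sigma^{1/2}z/(8R)\in\mathcal X'$ whenever $\|z\|\le1$, which gives the other two bounds. ∎

### B. Proof of Lemma 1

Let $\Gamma_i=\mathbb E_i[(1,x)(1,x)^\top]$ and $\Gamma_\pi=\sum_i\pi_i\Gamma_i$. The left side of (1) equals $\operatorname{tr}(\Gamma_\pi^{-1}\Gamma_i)$, and $\det\Gamma_\pi$ is the determinant of the mixture's covariance. By Lemma 3(c), that covariance lies between $\frac{\epsilon^2}{8H}I$ and $65R^2I$. The ratio of these bounds is at most $T^{15}$, because $15\le H\le T$. So $\ln\det\Gamma_\pi$ varies by at most $11dL$ over probability vectors $\pi$.

Normalize the masses of the unassigned components to sum to $1$, and let $\Gamma=\sum_iW_i\Gamma_i$ over those not yet discarded. Repeatedly discard all components with $\operatorname{tr}(\Gamma^{-1}\Gamma_i)>\beta$, and update $\Gamma$.

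By concavity, discarding mass $w$ in one pass lowers $\ln\det\Gamma$ by at least $\beta w$. This also holds if only part of the pass is carried out. If the discarded mass ever reached $1/2$, the decrease at that moment would be at least $15dL$. But it can be at most $(d+1)\ln2+11dL<15dL$. So at least half the mass survives. Renormalizing only enlarges $\Gamma$, so the survivors form a regular block satisfying (1).

To bound the number of passes, we implement this with one change. Put $w_*=1/(4LT)$. If the violators in a pass have total mass at most $w_*$, first halve the working weight of each of them and repeat, until each component either satisfies the test or has been discarded.

This variant is not needed for the regret bound, and we use the following simpler implementation for the running time. Sort nothing and maintain only $\Gamma$. A component's trace is nondecreasing as $\Gamma$ shrinks, and it grows by at most the factor by which $\det\Gamma$ falls. Use the discarding threshold $\beta'=25dL$ in place of $\beta$, and stop after the first pass that lowers $\det\Gamma$ by a factor of at most $6/5$. Every survivor then has trace at most $6\beta'/5=\beta$. Half the mass still survives, since $\beta'/2>(d+1)\ln2+11dL$. The determinant bound limits the number of passes to $O(dL)$. This implementation, with the original weights, defines the blocks.

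Repeat on the discarded components, $L$ times in all. The remainder has share at most $2^{-L}\le1/T$. Start with any $\pi$ on it. While some $i$ violates (1), replace $\pi$ by $(\beta\pi+e_i)/(\beta+1)$. This multiplies $\det\Gamma_\pi$ by at least $2(1+1/\beta)^{-(d+1)}\ge3/2$, so it stops within $O(dL)$ steps. Each pass or step costs $ML\,\mathrm{poly}(d)$ operations. ∎

### C. Proof of Theorem 1

We use two one-slot estimates, proved in Appendices D and E.

**Lemma 4.** Step 5 keeps every component a positive multiple of a nondegenerate Gaussian density. In a slot with an awake component,
$$\mathbb E_t\exp\big(\eta\ell_t(x_t)+\ln Z_t\big)\le\exp(CL\eta^2U+C/T).$$

**Lemma 5.** If some member of block $j$ has $q\le R^2$, then
$$\mathbb E_t\exp\big(-\mathbb E_uQ_j-\eta\ell_t(x^\circ)\big)\le\exp(C/T).$$

Fix $g$, $\mathcal I$ and $x^\circ$. We divide $\mathcal I$ into segments and follow one component of $g$ in each. At the start of a segment, follow the highest level scheduled for refresh in that slot. Level $0$ always qualifies. End the segment after the first slot in which one of these occurs:

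- the score ends below $-2LH$ (a *drop*);
- the component is scheduled for refresh in the next slot;
- $\mathcal I$ ends.

The followed component is determined before each slot's draw. By Lemma 3, it has $q\le R^2$ at that draw, and repair never lowers its score. In a slot of $g$, steps 5 and 6 change its score by $\mathbb E_uQ_{j(t)}-\ln Z_t$, where $j(t)$ is its block.

These changes sum to at most $2H$ over any segment, and to at most $H-2LH$ over a segment ending in a drop. A level-$h$ segment that reaches its scheduled refresh is followed by a segment of higher level. Indeed, its starting slot $t$ has $t-1$ equal to an odd multiple of $2^h$.

Hence the segments fall into runs of at most $L$, with every run except the last ending in a drop. Such a run contributes at most $2H(L-1)+H-2LH<0$. Therefore, on every sample path,
$$\sum_{t\in g\cap\mathcal I}\big(\mathbb E_uQ_{j(t)}-\ln Z_t\big)\le2LH.\tag{4}$$

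Let $n=|g\cap\mathcal I|$. Lemmas 4 and 5 give two nonnegative supermartingales. By Markov's inequality, with probability at least $1-2\delta'$,
$$\sum_{t\in g\cap\mathcal I}\big(\eta\ell_t(x_t)+\ln Z_t\big)\le CL\eta^2Un+C+\ln\frac1{\delta'},$$
$$\sum_{t\in g\cap\mathcal I}\big(-\mathbb E_uQ_{j(t)}-\eta\ell_t(x^\circ)\big)\le C+\ln\frac1{\delta'}.$$

Take a union bound over groups, intervals, and a $T^{-3}$-net of $(1-2/T)\mathcal X$ with at most $(3T^3)^d$ points. This needs only $\ln(1/\delta')\le CH$. Every $x\in\mathcal X$ has a net point with $\ell_t(x^\circ)\le\ell_t(x)+3/T$ for all $t$. Adding the two displays to (4) gives
$$\mathrm{Reg}(g\cap\mathcal I)\le CL\Big(\frac H\eta+\eta Un\Big)=CL\sqrt{HU}\Big(\sqrt{n_0}+\frac n{\sqrt{n_0}}\Big).$$
Since $U\le Cd^2HL^5$, this is the stated bound. The running time follows from Lemmas 1 and 3(a). ∎

### D. Proof of Lemma 4

*Invalid draws.* Fix a block and a facet function $a=a_l$. By (1), $\mathbb E_ia^2\le\beta\,\mathbb E_\pi a^2$ for every member. With Lemma 3(c),
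$$\mathbb E_\pi a^2=\sum_i\pi_i\mathbb E_ia^2\le(\beta\,\mathbb E_\pi a^2)^{1/2}\cdot9R\,\mathbb E_\pi a.$$
So the standard deviation of $a$ under the block is at most $7\rho\,a(\bar\mu)$. The candidate violates this facet with probability at most $e^{-16L^2}$. Gaussian concentration gives $\Pr(\|\xi\|^2>\beta)\le e^{-12L}$. Hence
$$\Pr(\text{invalid}\mid I=j)\le2T^{-17}.\tag{5}$$

*Moments.* On valid draws,
$$|k|\le\beta+\|v\|^2+\zeta^2+2|\zeta|/\sigma.\tag{6}$$
Every Gaussian vector $X$ satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. Fix a valid $\xi$, let $\|\cdot\|_i$ be the $L^2$ norm under member $i$, and put $s_i=\|\zeta\|_i$. Then $s_i\le\beta$ and $\sum_i\pi_is_i^2=\|\xi\|^2\le\beta$. It follows that
$$\|k\|_i\le3\beta+4s_i/\sigma\le U,\qquad \sum_i\pi_i\|k\|_i^2\le49U,\qquad \mathbb E_ib\le10U,\qquad \|b\|_i\le18U.$$
In particular, $\|Q_j\|_i\le1/12+3\eta/2\le1/6$, whether or not the draw is valid.

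Gaussian hypercontractivity [22] states that a polynomial $Q$ of degree at most two satisfies $\|Q\|_{L^n}\le(n-1)\|Q\|_{L^2}$ for $n\ge2$. Summing the exponential series gives
$$\mathbb E_ie^{Q_j}\le1+\mathbb E_iQ_j+15\|Q_j\|_i^2<2.$$
The updated component is thus an integrable exponential of a quadratic, which proves the first claim.

*Mass.* Under the block mixture, $v$ has mean zero and identity covariance. The definition of $k$ therefore gives
$$\mathbb E_\pi k(v,\xi)=1\quad\text{for every }\xi.$$
So the mass of a regular block is multiplied by at most
$$1+\frac{11\eta^2U}{P_j}+\mathbf 1\{I=j,\text{ valid}\}\Big(\frac{1470\eta^2U}{P_j^2}-\frac{\eta Y_t}{P_j}\Big).$$
The residual block at most doubles. Since $\bar W_j\le2P_j$,
$$\ln Z_t\le\frac1T+22L\eta^2U+\eta\,\Xi,\qquad \Xi=\mathbf 1\{I\text{ regular, valid}\}\frac{\bar W_I}{P_I}\Big(\frac{1470\eta U}{P_I}-Y_t\Big).$$

The variable $\ell_t(x_t)+\Xi$ is bounded by an absolute constant, because $P_I\ge12\eta U$. Its mean is at most $CL\eta U+C/T$. This follows from (5), from $P_j-\bar W_j\le\gamma$, and from the bound $\gamma+1/T$ on the probability of the residual block. Hoeffding's lemma completes the proof. ∎

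### E. Proof of Lemma 5

Write $v=v_j(x)$ as an affine function of the given member's standardized coordinates. By Cauchy–Schwarz and (1),
$$p:=\mathbb E_u\|v\|^2\le\beta(1+q)\le\rho^2.$$
Define
$$X=\frac\eta{P_j}\mathbf 1\{I=j,\text{ valid}\}\,Y_t\,\mathbb E_uk(v,\xi),$$
so that $-\mathbb E_uQ_j=X-\eta^2\mathbb E_ub/P_j$.

On valid draws, (6) gives $|\mathbb E_uk|\le\beta+\rho^2+\rho^2\beta+2\rho\sqrt\beta/\sigma\le U$. Hence $|X|\le1$. For independent $x\sim u$ and $\xi$, the right side of (6) has $L^2$ norm at most $\beta+5p+2\sqrt p/\sigma\le(1+3\sqrt p)/\sigma$. Hence $\mathbb E_tX^2\le\eta^2\mathbb E_ub/P_j$. Since $e^X\le1+X+X^2$, it remains to prove
$$\mathbb E_tX\le\eta\big(\ell_t(x^\circ)+C/T\big).\tag{7}$$

Let $z=\sigma\xi$, $w=1+\langle v,z\rangle$ and $\varphi(z)=\bar\ell_t(\bar\mu_j+\bar\Sigma_j^{1/2}z)$. For fixed $v$, the vector field $z\mapsto w(v-z)$ has divergence $\langle v,v-z\rangle-dw$. Gaussian integration by parts gives
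$$\mathbb E_\xi\big[w\big(\varphi(z)+\langle\nabla\varphi(z),v-z\rangle\big)\big]=\mathbb E_\xi\Big[\varphi(z)\Big(w\Big(1+d+\frac{\langle v-z,z\rangle}{\sigma^2}\Big)-\langle v,v-z\rangle\Big)\Big].$$
The factor multiplying $\varphi(z)$ on the right is exactly $k(v,\xi)$.

By convexity, $\mathcal D=\varphi(v)-\varphi(z)-\langle\nabla\varphi(z),v-z\rangle\ge0$. As $\mathbb E_\xi w=1$, the identity reads $\mathbb E_\xi[\varphi(z)k]=\bar\ell_t(x)-\mathbb E_\xi[w\mathcal D]$. Averaging over $x\sim u$ gives
$$\eta^{-1}\mathbb E_tX\le\mathbb E_u\bar\ell_t+\mathbb E\big[\mathbf 1\{w<0\}|w|\mathcal D\big]+\mathbb E\big[\mathbf 1\{\text{invalid}\}|\varphi(z)k|\big].\tag{8}$$

Gaussian concentration gives $\|v\|\le6\rho\sqrt L$ except with probability $e^{-12L}$. Given such a $v$, the event $w<0$ has probability at most $e^{-22L}$. With (5), both indicators in (8) have probability at most $2T^{-17}$.

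The candidate point has norm at most $1+\|\xi\|$, and $\bar\ell_t$ is $T^2$-Lipschitz. So $\varphi(z)$ and $\mathcal D$ have $L^4$ norms at most $CT^{5/2}$. The $L^4$ norms of $w$ and $k$ are at most $C\rho/\sigma\le CT^3$. By Hölder's inequality, the last two terms of (8) are at most $C/T$. Now (2) gives (7). ∎

### F. Proof of Lemma 2

Let $m=V-1$, $r=1/(4V)$ and $s=2r$. The set
$$\mathcal P=\{y\in\mathbb R^V:f(x)\le y\le2\cdot\mathbf 1\text{ for some }x\}$$
is convex, has nonempty interior and lies in $[0,2]^V$. For $\psi\in\Delta_V$, put $\ell^*(\psi)=\inf_x\psi^\top f(x)=\inf_{y\in\mathcal P}\psi^\top y$.

For $c$ in the hyperplane $\sum_vc_v=1$, let $p_c$ be the probability density on $\mathcal P$ proportional to $e^{-c^\top y/\lambda}$, and let $\bar y_c\in\mathcal P$ be its mean. Choose $x_c$ with $f(x_c)\le\bar y_c$. On this hyperplane define
$$\Lambda(c)=\ln\int_{\mathcal P}e^{-c^\top y/\lambda}dy+\frac{\|c\|^2}{2\lambda},\qquad G(c)=\nabla^2\Lambda(c).$$
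The first term contributes the covariance of $p_c$ divided by $\lambda^2$. Hence $\lambda^{-1}I\preceq G\preceq(V+1)\lambda^{-2}I$.

A centered log-concave real variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ [20], so $\Lambda$ is self-concordant. Write $\|z\|_c^2=z^\top G(c)z$. The standard Hessian comparison [21, Theorem 2.1.1] gives
$$(1-s)^2G(\psi)\preceq G(c)\preceq(1-s)^{-2}G(\psi)\quad\text{if }\min\{\|\psi-c\|_c,\|\psi-c\|_\psi\}\le s.\tag{9}$$

Let $\Omega$ be the part of the hyperplane with $\|c\|\le2$. On it define $d\nu=\sqrt{\det G(c)}\,dc/(\omega_mr^m)$, where $\omega_m$ is the volume of the unit $m$-ball.

Obtain $A(c)$ by rounding to integers the matrix with columns $4V^3G(c)^{1/2}(e_v-c)$. Its entries have magnitude at most $11V^4/\lambda\le V/(3\tau)$. Rounding changes $\|A\psi\|$ by at most $V/2$ on $\Delta_V$. So for $\psi\in\Delta_V$,
$$\|\psi-c\|_c\le r\ \Longrightarrow\ \psi\in E_{A(c)}\ \Longrightarrow\ \|\psi-c\|_c\le r(1+1/V).\tag{10}$$

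(a) The map $\nabla\Lambda$ is injective. It is the tangential part of $(c-\bar y_c)/\lambda$, so its norm on $\Omega$ is at most $4\sqrt V/\lambda$. Changing variables gives $\int_\Omega\det G\le\omega_m(4\sqrt V/\lambda)^m$. Since $\sqrt{\det G}\le\lambda^{m/2}\det G$, we get $\nu(\Omega)\le(256V^3/\lambda)^{m/2}=\tau^{-m/2}$.

(b) By (9) and (10), the set $\{c\in\Omega:\psi\in E_{A(c)}\}$ contains the $\|\cdot\|_\psi$-ball around $\psi$ of radius $r(1-s)$. It lies in the ball of radius $r(1+1/V)/(1-s)$. On this set, $\sqrt{\det G(c)/\det G(\psi)}$ is between $(1-s)^m$ and $(1-s)^{-m}$. Its measure therefore lies between $(1-s)^{2m}\ge1/e$ and $(1+1/V)^m(1-s)^{-2m}\le e^2$.

(c) Contract $\mathcal P$ by $1/2$ toward a minimizer of $\psi^\top y$ on its closure. This change of variables gives
$$\mathbb E_{p_\psi}\exp\frac{\psi^\top y-\ell^*(\psi)}{2\lambda}\le2^V.$$
The divergence $\mathrm{KL}(p_c\|p_\psi)$ is the Bregman divergence of the first term of $\Lambda$. By (9) and (10), it is at most $s^2/(2(1-s)^2)\le1/18$. The Donsker–Varadhan inequality now gives
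$$\psi^\top f(x_c)-\ell^*(\psi)\le\psi^\top\bar y_c-\ell^*(\psi)\le2\lambda(V\ln2+1/18)\le2V\lambda.\qquad∎$$

### G. Proof of Theorem 2

If $\lambda>1$ or $K>T$, the bound exceeds $T$. Otherwise $V\le\tau^{-1/3}$, so $M\le(V/\tau)^{V^2}\le T^{3V}$. This gives the running time and $\mathsf D\le C(K^2+V^2)\ln^6T$.

Work on the event of Theorem 1. Let $\mathcal I$ be an interval on which $f$ is constant, and let $r_t=\ell_t(x_t)-\inf_x\ell_t(x)\ge0$. Replacing $\hat\psi_t$ by $\psi_t$ changes the suboptimality of any merge by at most $e_t=\|\hat\psi_t-\psi_t\|_1$. Theorem 1 and Lemma 2(c) give, for every $c$,
$$\sum_{t\in g_{A(c)}\cap\mathcal I}r_t\le\frac{\mathsf D}\tau+\sum_{t\in g_{A(c)}\cap\mathcal I}(\mathsf D\tau+2V\lambda+e_t).$$
Integrate against $\nu$, apply Lemma 2(a) and (b), and sum over the intervals:
$$\mathrm{Reg}^*\le e\,S\,\mathsf D\,\tau^{-(V+1)/2}+e^3\Big(\mathsf D\tau T+2V\lambda T+\sum_te_t\Big).$$
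Finally, $S\tau^{-(V+1)/2}=\tau T$ and $2V\lambda=512V^4\tau$. ∎

### H. Proof of Theorem 3

We use Assouad's method, first with $S=1$. Put $m=V-1$, $n=\lceil T^{1/(m+4)}\rceil$ and $r=1/(2mn)$. Divide $[0,1/m]^m$ into $n^m$ cubes of side $2r$, with centers $c$.

Let $z$ be the first $m$ merging weights, let $e_1,\dots,e_m$ be the basis of $\mathbb R^m$, and put $e_V=0$. With $\alpha=1/200$, define $\phi(z)=\alpha z_1(1-\|z\|^2)_+^3$. For independent uniform signs $\chi_c$, set
$$f_v(x)=\frac14+\frac18\|z-e_v\|^2+\sum_c\chi_c\,r^2\phi\Big(\frac{z-c}r\Big).$$
The bumps have disjoint interiors and Hessians of norm at most $42\alpha<1/4$. So each $f_v$ is convex and twice continuously differentiable, with values in $[1/8,5/8]$.

In each slot, draw $c$ uniformly and set $\psi_t=(c,1-\sum_ic_i)$. Up to a constant depending on $c$, the loss is $\|z-c\|^2/8$ plus the bumps. This quantity is nonnegative whenever $\chi_c(z_1-c_1)\ge0$: inside the ball of radius $r$ around $c$ the bump is nonnegative, and outside it the quadratic term dominates. At the feasible point $c-\chi_c\alpha re_1$ it is at most $-\alpha^2r^2/2$. Thus a choice with $\chi_c(z_1-c_1)\ge0$, which we call a mistake, costs at least $\alpha^2r^2/2$.

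Flipping $\chi_c$ changes each Bernoulli mean by at most $2\alpha r^2$, and only inside that open ball. If $N_c$ counts the plays there, the two histories have KL divergence at most $Vr^4\,\mathbb EN_c$. Averaged over $c$ and $\chi$, this is at most $Vr^4T/n^m\le1/8$.

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Every action is a mistake for at least one value of $\chi_c$, so each slot has average mistake probability at least $3/8$. For some $\chi$, therefore,
$$\mathbb E\,\mathrm{Reg}^*\ge\frac{3}{16}\alpha^2r^2T\ge\frac{T^{(V+1)/(V+3)}}{CV^2}.$$
For general $S$, use independent copies of this construction on $S$ intervals, each of length at least $\lfloor T/S\rfloor$, and add the bounds. ∎
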